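# Distribution-free value prediction: exact oracle inequalities for arbitrary features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study value prediction in a $\gamma$-discounted Markov reward process with bounded rewards, from $n$ independent transitions. Suppose that the states are drawn from a stationary distribution and that the value function $V$ is scaled to $[-1,1]$. For every measurable feature map $\phi$ with $d$ coordinates, we give a polynomial-time estimator, not itself linear, whose root-mean-square error is at most

$$\frac{1}{\sqrt{1-\gamma^2}}\left(\inf_\theta\|\phi^\top\theta-V\|+c\sqrt{\frac{d+\ln\ln n}{n}}\right),$$

where $c$ is universal. There is no condition on the range or moments of the features, on eigenvalues, or on the size of $\theta$. No estimator has a smaller leading constant, and the second term is optimal apart from $c$ and $\ln\ln n$. The bound extends to off-policy data when one of finitely many given reweightings makes the sampling distribution stationary, and the estimator need not know which one. For on-policy data we also prove a high-probability version for every class of finite pseudo-dimension. It is uniform in the confidence level, costs a factor $\ln n$ in the dimension, and is not claimed to be computationally efficient.

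# Chapter 1. Introduction

The problem is set up in Section 1.1, and the results are summarized in Section 1.2. Section 1.3 explains two choices that shape the results, and Section 1.4 is a guide to the remaining chapters.

## 1.1 Problem statement

A Markov reward process on a measurable space $\mathcal X$ assigns to each state a joint law for a reward $R\in[-1,1]$ and a next state $X'$. Let $P$ be its transition kernel and let $0\le\gamma<1$. The scaled value function $V:\mathcal X\to[-1,1]$ solves

$$V(x)=\mathbb E\,[(1-\gamma)R+\gamma V(X')\mid X=x].$$

We observe $n\ge16$ i.i.d. transitions $Z_t=(X_t,R_t,X_t')$ with $X_t\sim\rho$, and we are given a measurable map $\phi:\mathcal X\to\mathbb R^d$. The aim is to estimate $V$ nearly as well as the best function $\phi^\top\theta$ approximates it. The data are *on-policy* if $\rho P=\rho$.

We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, $\|u\|_M^2=u^\top Mu$, and $[z]_B=\max\{-B,\min\{z,B\}\}$. The letter $c$ denotes a positive universal constant, which may change from line to line.

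## 1.2 Goals and contributions

Ávila Pires (2011) treated regression and value prediction as instances of one linear estimation problem, and bounded the projected Bellman error of an $\ell_1$-penalized estimator. Those bounds need bounded features. They grow with the norm of the best parameter and with $1/\lambda_{\min}(C)$, where $C$ is the feature covariance.

That thesis contrasts its bounds with Theorem 11.3 of Györfi et al. (2002), in which truncation frees least-squares regression from all such conditions. Its first two open questions are how to choose a possibly random weight matrix $M$, and whether there is a suitable notion of truncation. It also sets a standard for the bounds: an exact multiplier on the comparator's loss, a remainder of order $n^{-1/2}$, and an estimator that does not depend on the confidence level $\delta$.

We answer the two questions for value prediction, with the value error as the loss.

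### 1.2.1 Bounds

For on-policy data, our main result (Theorem 2.2.3) gives a polynomial-time estimator with

$$\sqrt{\mathbb E\|\hat V-V\|_\rho^2}\le\frac{1}{\sqrt{1-\gamma^2}}\left(\inf_{\theta\in\mathbb R^d}\|\phi^\top\theta-V\|_\rho+c\sqrt{\frac{d+\ln\ln n}{n}}\right).\tag{1.1}$$

The features need not even be integrable. The factor $1/\sqrt{1-\gamma^2}$ is the classical guarantee for temporal difference (TD) learning with infinite data (Tsitsiklis and Van Roy, 1997, 1999).

Three further results accompany (1.1).

- **Optimality.** No estimator improves the leading constant, and none improves the remainder beyond $c$ and the additive $\ln\ln n$ (Theorem 2.3.1).
- **Nonlinear classes and high probability.** The same leading constant is attained for every countable class and every class of finite pseudo-dimension, with high probability and uniformly in $\delta$ (Section 2.2.2). These estimators need not be efficient.
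- **Off-policy data.** Suppose a given finite set $\Omega$ of reweightings contains one that makes $\rho$ stationary. Then the linear and countable-class bounds hold under the reweighted distribution, with $\ln|\Omega|$ added to the complexity and $n$ replaced by the effective sample size.

### 1.2.2 Analysis

Following Ávila Pires (2011), we keep the deterministic and stochastic arguments apart. There are three ingredients.

1. A population inequality shows that a slightly reweighted TD equation controls its own noise. The reweighting has a strength $\kappa$ and inflates the leading constant by $1+O(\kappa)$.
2. An aggregation rule produces bounded predictions that nearly satisfy many TD equations at once. We therefore never have to select $\kappa$, or the correct member of $\Omega$.
3. A convex program chooses $M$, and features outside the unit ellipsoid of $M$ are set to zero. For every distribution, this affects an $O(d/n)$ fraction of the states on average.

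## 1.3 Motivation

### 1.3.1 Loss

The projected Bellman error is a means of controlling the value error, so we bound the latter directly. We state the bounds for the unsquared error. For $\gamma>0$, a high-probability bound on the squared error cannot have both the optimal constant and an $O(1/n)$ remainder (Theorem 2.3.1(b)).

### 1.3.2 Truncation

In regression one can fit first and truncate afterwards. In TD learning the estimate enters its own labels, so a next state with very large features can corrupt the fit. We therefore truncate during learning. The result lies outside the span of the features. Even in regression, this is necessary for norm-free bounds (Shamir, 2015).

## 1.4 Organization

Chapter 2 defines the estimators and states the results. Chapters 3 and 4 discuss regression and reinforcement learning, with the related work, and Chapter 5 concludes. Appendix A covers computation, and Appendix B contains the proofs.

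# Chapter 2. Core Results

To treat on- and off-policy data together, fix a finite set $\Omega$ of measurable functions $\omega:\mathcal X\to[0,1]$, known to the estimator. For on-policy data, take $\Omega=\{1\}$.

**Definition 2.0.1.** For $\omega\in\Omega$, let $\beta=\int\omega\,d\rho$ and $d\nu=\omega\,d\rho/\beta$. We call $\omega$ *admissible* if $\beta>0$ and $\gamma\,\nu P\le\nu$.

Write $\mathbb E_\nu$ for the expectation over a transition with $X\sim\nu$. For $f:\mathcal X\to[-1,1]$ and $e=f-V$, define

$$\begin{aligned}
T_f(Z)&=f(X)-(1-\gamma)R-\gamma f(X'),\qquad \xi=-T_V(Z),\\
L_\nu(f)^2&=\mathbb E_\nu\left[e(X)^2-\gamma^2e(X')^2\right],\\
\mathcal E_\nu(f)&=\mathbb E_\nu\left[(e(X)-\gamma e(X'))^2+e(X)^2\xi^2\right].
\end{aligned}$$

Here $T_f$ is the TD error and $L_\nu$ is our loss. The quantity $\mathcal E_\nu$ will control the noise. We have $|T_f|\le2$, $\mathbb E[\xi\mid X]=0$ and $\mathcal E_\nu(f)\le32$. For admissible $\omega$,

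$$L_\nu(f)^2\ge(1-\gamma)\|f-V\|_\nu^2,\qquad\text{and}\qquad L_\nu(f)^2=(1-\gamma^2)\|f-V\|_\nu^2\ \text{ if }\nu P=\nu.\tag{2.1}$$

Thus $L_\nu^2$ and $\mathcal E_\nu$ are nonnegative quadratic forms in $f-V$, and both are convex in $f$.

## 2.1 Deterministic analysis

### 2.1.1 A population inequality

**Lemma 2.1.1.** *Let $\omega$ be admissible, $f:\mathcal X\to[-1,1]$, $h\in L^2(\nu)$ and $0\le\kappa\le1/100$. With $f$ and $h$ evaluated at $X$,*

$$2\,\mathbb E_\nu\left[(1+\kappa f^2)(f-h)T_f\right]\ge(1-\kappa)L_\nu(f)^2+\frac\kappa2\,\mathcal E_\nu(f)-(1+72\kappa)\|h-V\|_\nu^2,\tag{2.2}$$

$$\mathbb E_\nu\left[(f-h)^2T_f^2\right]\le16\,\mathcal E_\nu(f)+8\|h-V\|_\nu^2.\tag{2.3}$$

The term $\kappa\mathcal E_\nu/2$ in (2.2) pays for a small multiple of the second moment (2.3), with no factor $1/(1-\gamma)$. The lemma does not require $f$ and $h$ to belong to the same class. It is enough to find some bounded $f$ for which the left side of (2.2) is small.

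### 2.1.2 Aggregation

A *level* $k\in\{0,\dots,\lceil\log_2n\rceil\}$ determines the constants

$$\kappa=\frac{2^{-k}}{100},\qquad\eta=\frac{\kappa}{1000},\qquad B=\frac1{4\kappa}.$$

Consider countably many *experts*. Expert $j$ has a level, a function $\omega_j\in\Omega$ and an initial weight $W_{j,0}=\pi_j>0$, where $\sum_j\pi_j\le1$. Before seeing $Z_t$, it proposes a function $z_{j,t}:\mathcal X\to[-B_j,B_j]$. Let

$$\Psi_t(x,p)=\sum_jW_{j,t-1}\,\eta_j\,\omega_j(x)\,(1+\kappa_jp^2)\,(p-z_{j,t}(x)).$$

This polynomial in $p$ is either identically zero or strictly increasing on $[-1,1]$. Set $f_t(x)=1$ if $\Psi_t(x,1)\le0$. Otherwise, set $f_t(x)=-1$ if $\Psi_t(x,-1)\ge0$. In the remaining case, let $f_t(x)$ be the root in $(-1,1)$.

After seeing $Z_t$, put $p_t=f_t(X_t)$ and $T_t=T_{f_t}(Z_t)$, and update

$$b_{j,t}=\eta_j\omega_j(X_t)(1+\kappa_jp_t^2)T_t,\qquad W_{j,t}=W_{j,t-1}\bigl(1+b_{j,t}(p_t-z_{j,t}(X_t))\bigr).$$

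After $N$ rounds, the output is $\bar f=\frac1N\sum_{t\le N}f_t$.

**Lemma 2.1.2.** *For every sequence of transitions and every $j$, we have $|b_{j,t}(p_t-z)|\le1/2$ whenever $|z|\le B_j$, and*

$$\sum_{t\le N}\ln\bigl(1+b_{j,t}(p_t-z_{j,t}(X_t))\bigr)\le\ln\frac1{\pi_j}.$$

### 2.1.3 Choice of $M$ and truncation

We now construct one *linear expert* for each pair $(\omega,k)$, with

$$\pi=\frac1{|\Omega|(k+1)(k+2)}.$$

We drop the index $j$. The expert is given a pilot estimate $f_0:\mathcal X\to[-1,1]$ and $N$ preliminary transitions. Let $\psi=(\phi,f_0)$, which has $D=d+1$ coordinates. Write $\psi_i$, $\omega_i$ and $a_i$ for the values of $\psi(X)$, $\omega(X)$ and $T_{f_0}(Z)^2$ on the $i$-th preliminary transition.

**Definition 2.1.3.** Let $S=\operatorname{span}\{\psi_i:\omega_i>0\}$. Let $M$ be a positive-definite operator on $S$ that minimizes, to within $1/20$,

$$\Phi(M)=-\ln\det M+\sum_{i:\,\omega_i>0}\omega_i\Bigl(a_i\|\psi_i\|_M^2+\bigl(\|\psi_i\|_M^2-\eta^2\bigr)_+\Bigr).$$

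Let $G=\{x:\psi(x)\in S,\ \|\psi(x)\|_M\le1\}$. The *truncated features* are $\tilde\psi=\psi\mathbf 1_G$, and we put $\tilde\ell(x)=\|\tilde\psi(x)\|_M^2$.

The terms with $a_i$ adapt $M$ to the pilot's TD errors. The hinge terms protect against the TD errors of later predictions, which are not yet known.

The expert starts from $u_1=0\in S$ and proposes

$$z_t=[\tilde z_t]_B,\qquad\tilde z_t=f_0+\tilde\psi^\top u_t.$$

After seeing $Z_t$, it forms the concave function and the slope

$$U_t(z)=b_t(p_t-z)-b_t^2(p_t-z)^2,\qquad s_t=U_t'(z_t(X_t)).$$

It sets $\tilde s_t=0$ if $|\tilde z_t(X_t)|>B$ and $s_t\tilde z_t(X_t)>0$, and $\tilde s_t=s_t$ otherwise. It then updates

$$u_{t+1}=u_t+\eta^{-2}\,\tilde s_t\,M\tilde\psi(X_t).$$

**Lemma 2.1.4.** *For every sequence of transitions and every $u\in S$, the function $\tilde h=f_0+\tilde\psi^\top u$ satisfies*

$$\sum_{t\le N}U_t(\tilde h(X_t))\le\ln\frac1\pi+\frac{\eta^2}2\|u\|_{M^{-1}}^2+\sum_{t\le N}\omega(X_t)\Bigl(3T_t^2\,\tilde\ell(X_t)+9\eta\kappa\,(\tilde h-V)(X_t)^2\Bigr).$$

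## 2.2 Stochastic analysis

### 2.2.1 Linear estimation

The next lemma takes the place of all boundedness and eigenvalue assumptions. Its only probabilistic input is exchangeability.

**Lemma 2.2.1.** *Fix $f_0$. Let the preliminary transitions and a further transition $Z$ be i.i.d. Then*

$$\mathbb E\bigl[\omega(X)\mathbf 1\{X\notin G\}\bigr]\le\frac{4D}N,\tag{2.4}$$

$$\mathbb E\Bigl[\omega(X)\Bigl(T_{f_0}(Z)^2\,\tilde\ell(X)+(\tilde\ell(X)-2\eta^2)_+\Bigr)\Bigr]\le\frac{20D}N.\tag{2.5}$$

*Moreover, for every preliminary sample there are $v_i\in[0,1]$ such that*

$$\sum_i\omega_iv_i\le\frac D{\eta^2},\qquad M^{-1}\preceq2\sum_i\omega_i(a_i+v_i)\psi_i\psi_i^\top.\tag{2.6}$$

A *stage of size $N$* takes a pilot $f_0$ and $2N$ fresh transitions. It uses $N$ of them to construct the linear experts, aggregates these experts on the other $N$, and returns $\bar f$.

**Lemma 2.2.2.** *Fix $f_0$, an admissible $\omega$, a level $k$, and $\theta$ with $\varepsilon=\|\phi^\top\theta-V\|_\nu<\infty$. A stage of size $N$ satisfies*

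$$(1-\kappa)\,\mathbb EL_\nu(\bar f)^2+\frac{2\kappa}5\,\mathbb E\,\mathcal E_\nu(\bar f)\le(1+91\kappa)\varepsilon^2+\frac\kappa{10}\,\mathcal E_\nu(f_0)+c\,\frac{D+\ln(1/\pi)}{\kappa\beta N}.$$

Our estimator starts from the pilot $0$ and runs stages of sizes $1,2,4,\dots$ while enough data remain. Each output is the next stage's pilot, and $\hat V$ is the last output. The only inputs are the sample, $\gamma$, $\phi$ and $\Omega$.

**Theorem 2.2.3** (Distribution-free exact oracle inequality)**.** *For every Markov reward process with rewards in $[-1,1]$, every $\rho$, every measurable $\phi:\mathcal X\to\mathbb R^d$ and every admissible $\omega\in\Omega$,*

$$\sqrt{\mathbb EL_\nu(\hat V)^2}\le\inf_\theta\|\phi^\top\theta-V\|_\nu+c\sqrt{\frac{d+\ln|\Omega|+\ln\ln n}{\beta n}}.\tag{2.7}$$

*In addition,*

$$\mathbb EL_\nu(\hat V)^2+\mathbb E\,\mathcal E_\nu(\hat V)\le c\left(\inf_\theta\|\phi^\top\theta-V\|_\nu^2+\frac{d+\ln|\Omega|}{\beta n}\right).\tag{2.8}$$

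*The estimator can be computed, and evaluated at any state, with a number of real-arithmetic operations polynomial in $n$, $d$ and $|\Omega|$.*

### 2.2.2 Model selection

Let $\mathcal H$ be a countable class of $[-1,1]$-valued functions, with prior masses $\pi(h)>0$ summing to at most one. For each $(h,\omega,k)$, take an expert that always proposes $h$ and has initial weight $\pi(h)/(|\Omega|(k+1)(k+2))$. Let $\hat V$ be the output of aggregation on all $n$ transitions.

**Theorem 2.2.4** (Exact, uniform, high-probability bound)**.** *For every $0<\delta<1$, with probability at least $1-\delta$, every admissible $\omega\in\Omega$ satisfies*

$$L_\nu(\hat V)\le\inf_{h\in\mathcal H}\left\{\|h-V\|_\nu+c\sqrt{\frac{\ln\frac{|\Omega|}{\pi(h)\delta}+\ln\ln n}{\beta n}}\right\}.$$

The estimators in the next two corollaries also do not depend on $\delta$.

**Corollary 2.2.5.** *Assume $\gamma\rho P\le\rho$. Let $\mathcal H$ be a pointwise separable class of $[-1,1]$-valued functions with pseudo-dimension at most $d_{\mathcal H}$, where $d_{\mathcal H}\ge1$. There is an estimator such that, for every $0<\delta<1$, with probability at least $1-\delta$,*

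$$L_\rho(\hat V)\le\inf_{h\in\mathcal H}\|h-V\|_\rho+c\sqrt{\frac{d_{\mathcal H}\ln n+\ln(1/\delta)}n}.$$

The class $\{[\phi^\top\theta]_1\}$ has pseudo-dimension at most $d$, and truncation never increases the distance to $V$. The corollary therefore gives a high-probability version of (1.1) for arbitrary features.

**Corollary 2.2.6.** *There is an estimator with the following property. If $\omega$ is admissible and $\|\phi_i\|_\nu\le1$ for all $i$, then for every $0<\delta<1$, with probability at least $1-\delta$,*

$$L_\nu(\hat V)\le\inf_\theta\left\{\|\phi^\top\theta-V\|_\nu+c\sqrt{\|\theta\|_1+1}\left(\frac{\ln(2d+1)}{\beta n}\right)^{1/4}\right\}+c\sqrt{\frac{\ln(|\Omega|/\delta)+\ln\ln n}{\beta n}}.$$

## 2.3 Lower bounds

**Theorem 2.3.1.** *Fix $0\le\gamma<1$ and let $c_\gamma=(1-\gamma)/4$. There is a family of on-policy problems, sharing $\mathcal X$, $\rho$ and a single $\pm1$-valued feature, in all of which*

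$$\frac{\inf_\theta\|\phi\theta-V\|_\rho}{\sqrt{1-\gamma^2}}=c_\gamma.$$

*For every $n$ and every estimator, the following hold.*

*(a) The supremum of $\mathbb E\|\hat V-V\|_\rho^2$ over the family is at least $c_\gamma^2$.*

*(b) For some member of the family, with probability at least $1/3$,*

$$\|\hat V-V\|_\rho^2\ge c_\gamma^2+\frac{\gamma(1-\gamma)}{20\sqrt n}.$$

*(c) For every $d$, there is an on-policy problem with $V$ in the span of $d$ features on which*

$$\mathbb E\|\hat V-V\|_\rho^2\ge c\min\left\{1,\frac d{(1-\gamma)n}\right\}.$$

Since $c_\gamma$ does not depend on $n$, part (a) excludes any smaller leading constant in (1.1), however slowly the remainder vanishes. Part (c) is a standard type of bound, included for completeness; compare Azar et al. (2013) and Duan et al. (2021).

# Chapter 3. Applications to regression

## 3.1 Formulation

Take $\gamma=0$ and regard $R$ as the response. Then $V$ is the regression function and $L_\nu(f)=\|f-V\|_\nu$. Every $\omega$ with $\beta>0$ is admissible.

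## 3.2 Consequences and related work

Theorem 2.2.3 gives one predictor that competes with the best linear function under each reweighting in $\Omega$. The best function may differ from one reweighting to another.

For $\Omega=\{1\}$ we claim nothing new about regression. Forster and Warmuth (2002) obtain an expected excess squared risk of $O(d/n)$ for arbitrary features. Mourtada et al. (2021) obtain $O((d\ln(n/d)+\ln(1/\delta))/n)$ with high probability. These bounds on the squared error are stronger than their unsquared counterparts. Theorem 2.3.1(b) shows that the second has no analogue with the optimal leading constant for any $\gamma>0$.

# Chapter 4. Applications to reinforcement learning

## 4.1 Formulation

To evaluate a target policy in a Markov decision process, let $\mathcal X$ be the set of state-action pairs. Form $X'$ by pairing the next state with an action drawn from the target policy. The action-value function is then $Q=V/(1-\gamma)$, and we estimate it by $\hat Q=\hat V/(1-\gamma)$.

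## 4.2 Consequences

**On-policy data.** By (2.1) and (2.7),

$$\sqrt{\mathbb E\|\hat Q-Q\|_\rho^2}\le\frac{\inf_\theta\|\phi^\top\theta-Q\|_\rho}{\sqrt{1-\gamma^2}}+c\sqrt{\frac{d+\ln\ln n}{(1-\gamma)^3n}}.$$

Apart from $\ln\ln n$, the statistical term has the order needed for a table with $d$ entries. It keeps this order when the features are unbounded, ill-conditioned and misspecified.

**Bellman error.** The Bellman error of $f$ is $\mathbb E[T_f\mid X]=\mathbb E[e(X)-\gamma e(X')\mid X]$, so its squared norm is at most $\mathcal E_\nu(f)$. Hence (2.8) also bounds the Bellman error and each of its orthogonal projections, with no eigenvalue in the bound.

**Off-policy data.** Suppose we have finitely many candidate density ratios, all bounded by $K$. Suppose one of them equals $d\nu/d\rho$, where $\nu$ is a stationary distribution or a discounted occupancy measure of the target policy. Dividing the candidates by $K$ gives a set $\Omega$ with an admissible member, for which $\beta=1/K$. The estimator never identifies this member, and the incorrect candidates cost only $\ln|\Omega|$.

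For the occupancy measure $\nu=(1-\gamma)\nu_0+\gamma\nu P$, the loss is

$$L_\nu(f)^2=(1-\gamma)\left(\|f-V\|_\nu^2+\gamma\|f-V\|_{\nu_0}^2\right).$$

For $\gamma>0$, the error under the initial distribution $\nu_0$ is therefore controlled too.

## 4.3 Related work

**Finite-sample bounds.** Ávila Pires and Szepesvári (2012) extend the thesis to oracle inequalities for the residual of a noisy linear system. Their inequalities are exact or uniform, but not both. When $C$ is unknown, their projected Bellman error bounds depend on its conditioning.

Lazaric et al. (2012) analyze truncated least-squares TD on a mixing trajectory. They need bounded features and a lower bound on $\lambda_{\min}(C)$, and their leading constant is larger. Ghavamzadeh et al. (2011) prove an in-sample bound for Lasso-TD with bounded features, an $n^{-1/4}$ rate and leading constant $1/(1-\gamma)$. Corollary 2.2.6 has that rate out of sample, with the optimal constant and only second moments, though without an efficient algorithm.

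The closest result is that of Mou et al. (2020). Under moment conditions on an orthonormal basis, they come within a factor $1+\epsilon$ of an instance-dependent approximation constant. Their constant can be smaller than the worst-case constant used here, and we do not recover it. They also prove lower bounds, tight up to constants, by hiding structure in a large state space. Our proof of Theorem 2.3.1(a,b) uses that device.

Duan et al. (2021) obtain cubic horizon dependence for estimating the projected fixed point, assuming a bounded kernel and bounded eigenfunctions. Li et al. (2024) give high-probability bounds for averaged TD. These depend on $\max_x\phi(x)^\top C^{-1}\phi(x)$ and have an eigenvalue-dependent burn-in. We know of no earlier bound that attains the constant in (1.1) without conditions on the features.

**Off-policy evaluation.** Van der Laan and Kallus (2025, 2026) estimate an occupancy ratio and use it to weight fitted Q-evaluation. Our guarantee has no ratio-estimation step, but it requires a finite set containing an admissible candidate. Amortila et al. (2026) analyze linear off-policy evaluation under realizability, using a different notion of coverage.

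**Techniques.** The aggregation rule draws on defensive forecasting (Vovk et al., 2005) and on the Prod algorithm with several learning rates (Gaillard et al., 2014). Experts that learn on a quadratic surrogate come from MetaGrad (van Erven and Koolen, 2016). Discarding outward gradients follows Cutkosky (2020). Competing under many reweightings at once goes back to Blum and Mansour (2007).

Definition 2.1.3 is a penalized form of the ellipsoid problem dual to D-optimal design (Kiefer and Wolfowitz, 1960). Its leave-one-out analysis is in the spirit of Forster and Warmuth (2002). The factor $1+\kappa p^2$ is the first-order expansion of $1/(1-\kappa p^2)$, the curvature of a rescaled log-loss. Ayoub et al. (2024) used the log-loss to obtain small-cost bounds in batch reinforcement learning.

# Chapter 5. Conclusion

With bounded rewards and independent on-policy transitions, value prediction needs no assumptions on the features. The constant of TD learning with infinite data is attainable at every sample size, up to a nearly optimal remainder, and no estimator has a better constant.

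## 5.1 Future work

1. Can an efficient estimator achieve the remainder $\sqrt{(d+\ln(1/\delta))/n}$ with high probability for arbitrary features?
2. Is the $\ln\ln n$ term necessary when the leading constant is exact?
3. Can the instance-dependent constant of Mou et al. (2020) be attained without conditions on the features?
4. What remains true off-policy when the best candidate is only approximately admissible?

# Appendix A. Algorithmic considerations

We count real-arithmetic operations, treating feature evaluations as given and standard matrix factorizations as polynomial-cost primitives. The constants were chosen to simplify the proofs and are not practical.

## A.1 Computing $M$

Change coordinates on $S$ so that $\sum_i\omega_i\psi_i\psi_i^\top=I$. This changes $\Phi$ by an additive constant. Let $M_*$ be the exact minimizer. Equations (B.3) and (B.4) below give $M_*^{-1}\preceq5I$ and

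$$\operatorname{tr}M_*=\sum_i\omega_i\|\psi_i\|_{M_*}^2\le N\eta^2+D.$$

So $M_*$ lies in the convex set $\{I/5\preceq M\preceq(N+D)I\}$. On this set, the subgradients of $\Phi$ have operator norm at most $5$. Projected subgradient descent therefore reaches accuracy $1/20$ in a number of steps polynomial in $N$ and $D$, whatever the original conditioning.

## A.2 Evaluating the estimator

There are $O(\ln n)$ stages, each with $O(|\Omega|\ln n)$ experts. Store their matrices, iterates and weights. To evaluate $\hat V(x)$, process the stages in order, using each stage's output at $x$ as the next pilot value. This solves at most $n$ monotone cubic equations in total. Training requires $O(n)$ such evaluations.

Bisection to accuracy $1/n$ suffices for the cubics. Indeed, $|\partial_p\Psi_t|\le2\sum_jW_{j,t-1}\eta_j$, so the total weight then grows by a factor of at most $1+1/n$ per round. This adds at most $1$ to $\ln(1/\pi_j)$ in Lemma 2.1.2 and changes only universal constants.

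# Appendix B. Proofs

## B.1 Deterministic analysis

*Proof of Lemma 2.1.1.* All expectations are under $\mathbb E_\nu$. Write

$$a=V(X),\quad p=f(X),\quad e=p-a,\quad g=h(X)-a,$$

and let $a',e'$ be the corresponding values at $X'$. Put $\Delta=e-\gamma e'$, so that $T_f=\Delta-\xi$.

Since $|e|\le2$ and $|T_f|\le2$,

$$(e-g)^2T_f^2\le2e^2T_f^2+8g^2\le16\Delta^2+4e^2\xi^2+8g^2.$$

This proves (2.3).

Because $\mathbb E[\xi\mid X]=0$, the left side of (2.2) equals $2\mathbb E[(1+\kappa p^2)(e-g)\Delta]$. Expanding squares gives

$$2\mathbb E[(e-g)\Delta]=L_\nu(f)^2+\mathbb E(\Delta-g)^2-\mathbb Eg^2.\tag{B.1}$$

For the part containing $p^2$, define

$$F(a,e)=e^2\int_0^1t(a+te)^2\,dt=\frac{a^2e^2}2+\frac{2ae^3}3+\frac{e^4}4\ge0.$$

Its derivatives in the second argument satisfy

$$\partial_eF=e(a+e)^2,\qquad\partial_e^2F=3(a+e)^2-2a(a+e)\ge-a^2/3.$$

Let $y=a+\xi=(1-\gamma)R+\gamma a'$, which lies in $[-1,1]$. Taylor's theorem in the second argument, and exact expansion in the first, give

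$$F(y,\gamma e')\ge F(y,e)-e(p+\xi)^2\Delta-\frac{\Delta^2}6,\qquad F(y,e)=F(a,e)+\partial_aF(a,e)\,\xi+\frac{e^2\xi^2}2.$$

Also, $|(2p+\xi)e\xi\Delta|\le4|e\xi||\Delta|\le e^2\xi^2/4+16\Delta^2$. Combining these facts,

$$p^2e\Delta\ge F(a,e)-F(y,\gamma e')+\partial_aF(a,e)\,\xi+\frac{e^2\xi^2}4-17\Delta^2.\tag{B.2}$$

By convexity of the square,

$$F(y,\gamma e')=\gamma^2e'^2\int_0^1t\bigl((1-\gamma)R+\gamma(a'+te')\bigr)^2dt\le\frac{1-\gamma}2\gamma^2e'^2+\gamma^3F(a',e').$$

Admissibility and (2.1) now imply $\mathbb EF(y,\gamma e')\le\frac12L_\nu(f)^2+\mathbb EF(a,e)$. The term linear in $\xi$ in (B.2) has mean zero. Using $2|p^2g\Delta|\le g^2+\Delta^2$, we obtain

$$\begin{aligned}
2\mathbb E[p^2(e-g)\Delta]&\ge\tfrac12\mathbb E[e^2\xi^2]-35\,\mathbb E\Delta^2-L_\nu(f)^2-\mathbb Eg^2\\
&\ge\tfrac12\mathcal E_\nu(f)-L_\nu(f)^2-71\,\mathbb E(\Delta-g)^2-72\,\mathbb Eg^2.
\end{aligned}$$

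The second line uses $\Delta^2\le2(\Delta-g)^2+2g^2$. Multiply by $\kappa$ and add (B.1). Since $71\kappa\le1$, the remaining multiple of $\mathbb E(\Delta-g)^2$ is nonnegative, and (2.2) follows. □

*Proof of Lemma 2.1.2.* For $|p|\le1$ and $|z|\le B$, the derivative of $(1+\kappa p^2)(p-z)$ in $p$ is at least $1-2\kappa B=1/2$. This justifies the definition of $f_t$. Moreover,

$$|b_{j,t}(p_t-z)|\le2.02\,\eta_j(1+B_j)\le1/2,$$

so all weights stay positive.

In round $t$, the total weight changes by $T_t\Psi_t(X_t,p_t)$. This is zero if $p_t$ is a root. If $p_t=1$, then $T_t\ge0$ and $\Psi_t(X_t,1)\le0$. If $p_t=-1$, both signs are reversed. The total weight therefore never increases, and $W_{j,N}\le1$. Taking logarithms proves the claim. □

*Proof of Lemma 2.1.4.* In round $t$, evaluate all functions at $X_t$. Since $x-x^2\le\ln(1+x)$ for $|x|\le1/2$, Lemma 2.1.2 gives

$$\sum_tU_t(z_t)\le\ln(1/\pi).$$

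It also gives $|s_t|=|b_t|\,|1-2b_t(p_t-z_t)|\le2|b_t|$. Next, we claim that

$$U_t(\tilde h)-U_t(z_t)\le s_t(\tilde h-z_t)\le\tilde s_t(\tilde h-\tilde z_t)+|s_t|\,(|\tilde h|-B)_+.$$

The first inequality is concavity. For the second, there are two cases. If the slope was kept, then $s_t(\tilde z_t-z_t)\le0$. If it was discarded, then $z_t=B\operatorname{sign}(s_t)$, so $s_t(\tilde h-z_t)\le|s_t|(|\tilde h|-B)_+$.

We have $\tilde h-\tilde z_t=\tilde\psi^\top(u-u_t)$. Expanding $\|u_{t+1}-u\|_{M^{-1}}^2$ and summing over $t$ gives

$$\sum_t\tilde s_t(\tilde h-\tilde z_t)\le\frac{\eta^2}2\|u\|_{M^{-1}}^2+\frac1{2\eta^2}\sum_t\tilde s_t^2\,\tilde\ell\le\frac{\eta^2}2\|u\|_{M^{-1}}^2+3\sum_t\omega T_t^2\,\tilde\ell.$$

Finally, $|V|\le1\le B/2$, so

$$(|\tilde h|-B)_+\le(|\tilde h-V|-B/2)_+\le\frac{(\tilde h-V)^2}{2B}=2\kappa(\tilde h-V)^2.$$

Together with $|s_t|\le4.04\,\eta\omega$, these inequalities prove the lemma. □

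## B.2 Stochastic analysis

### B.2.1 Linear estimation

*Proof of Lemma 2.2.1.* Indices with $\omega_i=0$ contribute nothing, and we set $v_i=\tau_i=0$ for them below.

The function $\Phi$ is strictly convex. It tends to infinity as $M$ becomes singular or unbounded, so it has a unique minimizer $M_*$. Put $\ell_i^*=\|\psi_i\|_{M_*}^2$. The optimality condition is

$$M_*^{-1}=\sum_i\omega_i(a_i+v_i)\psi_i\psi_i^\top,\tag{B.3}$$

where $v_i\in[0,1]$ is a subgradient of $\ell\mapsto(\ell-\eta^2)_+$ at $\ell_i^*$. Choose the vector $v$ of least Euclidean norm with these properties. This choice is unique and respects permutations of the sample.

Let $\tau_i=\omega_i(a_i+v_i)\ell_i^*$. Multiplying (B.3) by $M_*$ and taking traces gives the first statement below. The second follows from the definition of $v_i$:

$$\sum_i\tau_i=\dim S\le D,\qquad v_i\ell_i^*\ge\max\{\eta^2v_i,\ (\ell_i^*-\eta^2)_+\}.\tag{B.4}$$

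In particular, $\sum_i\omega_iv_i\le D/\eta^2$.

Let $\chi(x)=x-1-\ln x\ge0$ and $A=M_*^{-1/2}MM_*^{-1/2}$. Apply the subgradient inequality to each summand of $\Phi$ and use (B.3). This gives

$$\Phi(M)-\Phi(M_*)\ge\operatorname{tr}\chi(A).$$

The left side is at most $1/20<\chi(1/2)$. Hence $A\succeq I/2$, and (2.6) follows.

For the other two claims, append $Z$ to the sample as observation $N+1$. From now on, $M_*$ and $\tau_i$ refer to the enlarged sample, while $\Phi$, $S$ and $M$ refer to the original one. Drop the index $N+1$. Exchangeability and (B.4) give $\mathbb E\tau\le D/(N+1)$. It therefore suffices to prove

$$\omega\mathbf 1\{X\notin G\}\le4\tau,\qquad\omega\bigl(a\tilde\ell+(\tilde\ell-2\eta^2)_+\bigr)\le20\tau.\tag{B.5}$$

The left sides are at most $1$ and $5$. So we may assume $\tau\le1/4$, and also $\omega>0$.

First, $\psi\in S$. Otherwise, take $w$ in the enlarged span, orthogonal to $S$, with $\psi^\top w\ne0$. Apply (B.3) to $w$ and multiply by $\psi^\top M_*$. This gives $\psi^\top w=\tau\,\psi^\top w$, so $\tau=1$, a contradiction.

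Thus $M$ and $M_*$ act on the same space. Let $\alpha$ be the largest eigenvalue of $A=M_*^{-1/2}MM_*^{-1/2}$, and let $\ell=\|\psi\|_M^2$, so that $\ell\le\alpha\ell^*$. Applying the subgradient inequality to the original $N$ summands gives

$$\frac1{20}\ge\Phi(M)-\Phi(M_*)\ge\operatorname{tr}\chi(A)-\omega(a+v)(\ell-\ell^*)\ge\chi(\alpha)-\tau(\alpha-1).$$

If $\alpha\ge2$, the right side is at least $3/4-\ln2>1/20$. Hence $\ell\le2\ell^*$, and (B.4) yields

$$\omega\bigl(a\ell+(\ell-2\eta^2)_+\bigr)\le2\omega\bigl(a\ell^*+(\ell^*-\eta^2)_+\bigr)\le2\tau.$$

Since $\tilde\ell\le\ell$, this proves the second part of (B.5). If $X\notin G$, then $\ell>1$ and $(\ell-2\eta^2)_+\ge1/2$, which proves the first part. □

*Proof of Lemma 2.2.2.* Put $h=\phi^\top\theta$ and

$$\bar L^2=\frac1N\sum_t\mathbb EL_\nu(f_t)^2,\qquad\bar{\mathcal E}=\frac1N\sum_t\mathbb E\,\mathcal E_\nu(f_t),\qquad\mathcal E_0=\mathcal E_\nu(f_0).$$

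Let $u$ be the orthogonal projection of $(\theta,-1)$ onto $S$. Then $\psi^\top u=h-f_0$ wherever $\psi\in S$. So the comparator $\tilde h$ equals $h$ on $G$ and $f_0$ elsewhere. By (2.4),

$$\mathbb E\|\tilde h-V\|_\nu^2\le\tilde\varepsilon^2,\qquad\text{where }\tilde\varepsilon^2=\varepsilon^2+\frac{16D}{\beta N}.$$

We take expectations in Lemma 2.1.4, term by term. The transition $Z_t$ is independent of $(f_t,\tilde h,M)$. Multiplication by $\omega(X_t)$ turns its expectation into $\beta\,\mathbb E_\nu$.

*The left side.* Lemma 2.1.1, with $\omega^2\le\omega$ and $1+\kappa p_t^2\le1.01$, shows that its expectation is at least

$$\frac{\eta\beta N}2\Bigl((1-\kappa)\bar L^2+\frac\kappa2\bar{\mathcal E}-(1+72\kappa)\tilde\varepsilon^2\Bigr)-\eta^2\beta N\bigl(17\bar{\mathcal E}+9\tilde\varepsilon^2\bigr).$$

*The norm of $u$.* Apply (2.6). Bound the terms containing $a_i$ by (2.3). For those containing $v_i$, use $v_i(h-f_0)^2\le2(h-V)^2+8v_i$. This gives

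$$\frac{\eta^2}2\,\mathbb E\|u\|_{M^{-1}}^2\le\eta^2\beta N\bigl(16\mathcal E_0+10\varepsilon^2\bigr)+8D.$$

*The TD errors.* Write $T_t^0=T_{f_0}(Z_t)$. Splitting $\tilde\ell=\min\{\tilde\ell,2\eta^2\}+(\tilde\ell-2\eta^2)_+$ gives

$$T_t^2\,\tilde\ell\le2(T_t^0)^2\,\tilde\ell+4\eta^2(T_t-T_t^0)^2+4(\tilde\ell-2\eta^2)_+.$$

The noise $\xi$ cancels in $T_t-T_t^0$, so $\mathbb E_\nu(T_{f_t}-T_{f_0})^2\le2\mathcal E_\nu(f_t)+2\mathcal E_0$. With (2.5), we get

$$3\sum_t\mathbb E\bigl[\omega T_t^2\,\tilde\ell\bigr]\le240D+24\eta^2\beta N(\bar{\mathcal E}+\mathcal E_0).$$

*The last term.* Its expectation is at most $9\eta\kappa\beta N\tilde\varepsilon^2$.

Combine the four bounds and divide by $\eta\beta N/2$:

$$(1-\kappa)\bar L^2+\Bigl(\frac\kappa2-82\eta\Bigr)\bar{\mathcal E}\le(1+90\kappa+38\eta)\tilde\varepsilon^2+80\eta\,\mathcal E_0+\frac{2\ln(1/\pi)+496D}{\eta\beta N}.$$

Now substitute $\eta=\kappa/1000$ and the value of $\tilde\varepsilon^2$. By convexity, $\mathbb EL_\nu(\bar f)^2\le\bar L^2$ and $\mathbb E\,\mathcal E_\nu(\bar f)\le\bar{\mathcal E}$, which finishes the proof. □

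The following lemma is where the exact constant emerges.

**Lemma B.2.1.** *Let $0\le\varepsilon\le2$, $r\ge n^{-1/2}$ and $y\ge0$. If $(1-\kappa)y\le(1+c_1\kappa)\varepsilon^2+c_1r^2/\kappa$ at every level, then $\sqrt y\le\varepsilon+c_2r$, where $c_2$ depends only on $c_1$.*

*Proof.* Let $\kappa^*=r/(100(r+\varepsilon))$. Since $n\ge16$, we have $1/(100n)\le\kappa^*\le1/100$. Some level therefore has $\kappa^*/2\le\kappa\le\kappa^*$. At this level, $\kappa\varepsilon^2\le r\varepsilon/100$ and $r^2/\kappa\le200r(r+\varepsilon)$. Using $(1-\kappa)^{-1}\le1+2\kappa$, we get

$$y\le\varepsilon^2+c_2(r\varepsilon+r^2)\le(\varepsilon+c_2r)^2$$

for a suitable $c_2\ge1$. □

*Proof of Theorem 2.2.3.* Fix $\theta$ and let $\varepsilon=\|\phi^\top\theta-V\|_\nu$. Since $\theta=0$ is available, we may assume $\varepsilon\le1$.

Let $N_m=2^{m-1}$ and $\Lambda=D+\ln(2|\Omega|)$. Let $q_m$ be the expectation of $\mathcal E_\nu$ at the output of stage $m$, and let $q_0=\mathcal E_\nu(0)\le32$. Apply Lemma 2.2.2 at level $0$, conditionally on the earlier stages. This gives

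$$q_m\le\frac{q_{m-1}}4+c_1\Bigl(\varepsilon^2+\frac\Lambda{\beta N_m}\Bigr)$$

with $c_1$ universal. Because $N_m=2N_{m-1}$, induction yields

$$q_m\le\max\{2c_1,32\}\Bigl(\varepsilon^2+\frac\Lambda{\beta N_m}\Bigr).$$

The first $m$ stages use $2(2^m-1)$ transitions, so the last stage has size at least $n/8$. Apply Lemma 2.2.2 to this stage, using the bound above for its pilot. At every level,

$$(1-\kappa)\,\mathbb EL_\nu(\hat V)^2\le(1+c\kappa)\varepsilon^2+c\,\frac{D+\ln\bigl(|\Omega|(k+1)(k+2)\bigr)}{\kappa\beta n}.$$

Level $0$, together with the bound on $q_m$, gives (2.8). Since $\ln((k+1)(k+2))\le c\ln\ln n$, Lemma B.2.1 gives (2.7). The estimator does not depend on $\theta$, so we may take the infimum in both bounds. The computational claim is proved in Appendix A. □

### B.2.2 Model selection

*Proof of Theorem 2.2.4.* Fix an expert $j=(h,\omega,k)$ with $\omega$ admissible, and let $\varepsilon=\|h-V\|_\nu$. Put

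$$x_t=b_{j,t}(p_t-h(X_t)),\qquad m_t=\mathbb E[x_t-2x_t^2\mid Z_1,\dots,Z_{t-1}].$$

For $|x|\le1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. The conditional mean of $(1+x_t)^{-1}$ is thus at most $1-m_t\le\exp(-m_t)$. Hence $\prod_{t\le n}\exp(m_t)/(1+x_t)$ has expectation at most one.

Markov's inequality and Lemma 2.1.2 show that, with probability at least $1-\delta\pi_j$,

$$\sum_tm_t\le2\ln(1/\pi_j)+\ln(1/\delta).$$

On the other hand, Lemma 2.1.1 gives

$$\frac{2m_t}{\eta\beta}\ge(1-\kappa)L_\nu(f_t)^2+\Bigl(\frac\kappa2-68\eta\Bigr)\mathcal E_\nu(f_t)-(1+72\kappa+36\eta)\varepsilon^2.$$

The coefficient of $\mathcal E_\nu(f_t)$ is positive. By convexity of $L_\nu^2$,

$$(1-\kappa)L_\nu(\hat V)^2\le(1+73\kappa)\varepsilon^2+c\,\frac{\ln(1/\pi_j)+\ln(1/\delta)}{\kappa\beta n}.$$

By a union bound, this holds for all such experts with probability at least $1-\delta$. Now apply Lemma B.2.1 to each pair $(h,\omega)$. □

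*Proof of Corollary 2.2.5.* Since $L_\rho\le2$, we may assume $n\ge32$. We use two results from Györfi et al. (2002).

- By their Theorem 9.4, for $0<\alpha\le1$, the class $\mathcal H$ has an $\alpha$-cover in $L^2$ of size at most $(c/\alpha)^{cd_{\mathcal H}}$, under every probability measure.
- Let $\mathcal G$ be a class bounded by $2$, let $\mathcal N$ bound its empirical $L^2$ covering numbers, and let $\|\cdot\|_m$ be the empirical norm on $m$ i.i.d. points. By their Theorem 11.2,
$$\mathbb P\bigl(\exists g\in\mathcal G:\|g\|_\rho>2\|g\|_m+\alpha\bigr)\le3\,\mathcal N(\sqrt2\alpha/24)\exp(-m\alpha^2/1152).$$

Use the first $m=\lfloor n/2\rfloor$ states to select an $n^{-1/2}$-cover $\mathcal H'\subset\mathcal H$ in $\|\cdot\|_m$, with $\ln|\mathcal H'|\le cd_{\mathcal H}\ln n$. Apply the second result to $\mathcal G=\mathcal H-\mathcal H$. With probability at least $1-\delta/2$, every $h\in\mathcal H$ then has some $h'\in\mathcal H'$ with

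$$\|h-h'\|_\rho\le c\sqrt{\frac{d_{\mathcal H}\ln n+\ln(1/\delta)}n}.$$

Apply Theorem 2.2.4 to the remaining transitions, with $\Omega=\{1\}$, the uniform prior on $\mathcal H'$ and confidence parameter $\delta/2$. The triangle inequality completes the proof. □

*Proof of Corollary 2.2.6.* We use Maurey's sampling argument. Let $\mathcal H$ consist of the functions

$$\Bigl[\frac mq\sum_{i=1}^qw_i\Bigr]_1,\qquad m,q\in\{1,2,\dots\},\quad w_i\in\{0,\pm\phi_1,\dots,\pm\phi_d\}.$$

Give each such representation the prior mass $(2d+1)^{-q}/(m(m+1)q(q+1))$.

Let $\lambda=\ln(2d+1)/(\beta n)$. The claim is trivial if $\lambda>1$, so assume $\lambda\le1$. Given $\theta$, take $m=\lfloor\|\theta\|_1\rfloor+1$ and $q=\lceil m/\sqrt\lambda\rceil\ge m$.

Draw the $w_i$ independently with mean $\phi^\top\theta/m$. The expected squared $L^2(\nu)$ distance between $\frac mq\sum_iw_i$ and $\phi^\top\theta$ is at most $m^2/q$. Hence some $h\in\mathcal H$ satisfies

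$$\|h-V\|_\nu\le\|\phi^\top\theta-V\|_\nu+m/\sqrt q,\qquad\ln(1/\pi(h))\le5q\ln(2d+1).$$

Both $m/\sqrt q$ and $\sqrt{q\lambda}$ are at most $c\sqrt m\,\lambda^{1/4}$. The result follows from Theorem 2.2.4. □

## B.3 Lower bounds

*Proof of Theorem 2.3.1(a,b).* Let $\mathcal X=\{\pm1\}\times[0,1)$, let $\rho$ be uniform, and let $\phi$ be the first coordinate.

*Construction.* Divide each copy of $[0,1)$ into $m$ equal cells. Regard each cell as a circle, and choose in it an arc of relative length $(1+\gamma)/2$. Put $\sigma=\phi$ on the arcs and $\sigma=-\phi$ elsewhere. The *type* $(\sigma,\phi)$ then has probability $(1+\gamma\sigma\phi)/4$ under $\rho$.

From a state $x$, draw a sign $\phi'$ with mean $\gamma\phi(x)$. Then draw $X'$ uniformly among the states of type $(\phi(x),\phi')$. The distribution $\rho$ is stationary, $P\sigma=\phi$, and $P\phi=\gamma\phi$.

Let $\zeta=\sigma-\gamma\phi$. For $s\in\{\pm1\}$ and $0\le t\le1/10$, let $R\in\{\pm1\}$ be conditionally independent of $X'$ given $X$, with

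$$\mathbb E[R\mid X]=s\bigl(\zeta/4+(1+\gamma)t\phi\bigr).$$

Substitution into the Bellman equation shows that $V=s(c_\gamma\sigma+t\phi)$. The function $\zeta$ is orthogonal to $\phi$, and $\|\zeta\|_\rho^2=1-\gamma^2$. So the approximation error is $c_\gamma\sqrt{1-\gamma^2}$. The family consists of all choices of $m$, the arcs, $s$ and $t$.

*Reduction to guessing $s$.* Fix $t$, and choose $s$ and the positions of the arcs independently and uniformly. We may assume $|\hat V|\le1$. With inner products in $L^2(\rho)$,

$$\|\hat V-V\|_\rho^2\ge c_\gamma^2+2c_\gamma\gamma t+t^2-2s(c_\gamma\gamma+t)\langle\hat V,\phi\rangle-2sc_\gamma\langle\hat V,\zeta\rangle.\tag{B.6}$$

The likelihood involves only the arcs of visited cells. Given the data and $s$, the other arcs therefore remain independent and uniform. Each unvisited cell contributes to $\langle\hat V,\zeta\rangle$ an independent mean-zero term of size at most $1/m$. The visited cells contribute at most $2n/m$ in total. Hence $\mathbb E|\langle\hat V,\zeta\rangle|\to0$ as $m\to\infty$.

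With probability at least $1-2n^2/m$, the $2n$ observed states lie in distinct cells. On this event, after averaging over the arcs, their positions within the cells are uniform and independent of their types. Up to vanishing total variation, the data thus carry only the information in the triples $(\phi(X),R,\phi(X'))$.

The law of $(\phi(X),\phi(X'))$ does not depend on $s$. Given this pair and $s$, the reward has mean $s(1+\gamma)t\phi(X)$, because $\zeta(X)$ has conditional mean zero.

*Part (a).* Take $t=0$. The triples are independent of $s$, so $\mathbb E[s\langle\hat V,\phi\rangle]\to0$. By (B.6), the average risk is at least $c_\gamma^2-o(1)$ as $m\to\infty$.

*Part (b).* Take $t=1/(10\sqrt n)$ and let $u=(1+\gamma)t$. The Kullback–Leibler divergence between the laws of the $n$ triples under $s=1$ and $s=-1$ is

$$nu\ln\frac{1+u}{1-u}\le3nu^2\le0.12.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. So $s\langle\hat V,\phi\rangle\le0$ with probability at least $3/8-o(1)$. Also, $2c_\gamma|\langle\hat V,\zeta\rangle|\le t^2$ with probability tending to one.

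For large $m$, the right side of (B.6) is therefore at least $c_\gamma^2+2c_\gamma\gamma t$ with probability at least $1/3$. The same must hold for some fixed sign and arcs. Finally, $2c_\gamma\gamma t=\gamma(1-\gamma)/(20\sqrt n)$. □

*Proof of Theorem 2.3.1(c).* Let $v\in\{0,1\}^d$ and $\alpha^2=\min\{1,d/(2(1-\gamma)n)\}$. In both constructions below, $\rho$ is uniform and stationary.

If $\gamma\ge1/2$, take states $(j,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$, features $\phi_i(j,\sigma)=\sigma\mathbf 1\{i=j\}$ and reward $\sigma$. The index $j$ never changes, and $\sigma$ flips with probability $(1-\gamma)(1+v_j\alpha)/2$. Then

$$V(j,\sigma)=\frac{\sigma}{1+\gamma(1+v_j\alpha)}.$$

If $\gamma<1/2$, take $d$ absorbing states with indicator features. Give state $j$ a $\pm1$ reward with mean $v_j\alpha/2$, so that $V(j)=v_j\alpha/2$.

In both cases, changing $v_j$ changes $V$ by at least $\alpha/12$ on a block of mass $1/d$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two sample laws have divergence at most $n(1-\gamma)\alpha^2/d\le1/2$. Their total variation distance is then at most $1/2$.

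Under a uniform prior on $v$, every estimator thus incurs expected squared error at least $c\alpha^2/d$ on each block. Summing over the $d$ blocks proves the claim. □
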